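# The Optimal Social Welfare Ratio of Budget-Balanced Double Spectrum Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The double spectrum auction DDSM is approximately truthful, has differentially private prices, and comes close to the welfare of the best pair of clearing prices. We ask what fraction of the true optimal welfare any auction can guarantee in a large market. Bids and quotations are bounded integers, every conflict-free set has at most $n\ge2$ buyers, and budget balance is required in expectation at every profile. For individually rational auctions that are truthful in expectation, we find the optimal ratio exactly. If one channel creates surplus at most $S$ and the bid and quotation ranges are wide enough, it is an explicit number asymptotic to $e(n-1)\,n!\,\ln S/S^{n-1}$ as $S\to\infty$. We also treat bids in $[1..H]$ with a quotation range at least as large, up to factors depending on $n$. If a lie may gain $\varepsilon H$, where $H^{-n}\le\varepsilon\le1$, the optimal ratio is of order $\varepsilon^{1-1/n}\ln(e/\varepsilon)$. If prices are $\varepsilon$-differentially private, where $\varepsilon\le1$, it is of order $H^{1-n}$, even without a truthfulness requirement. All the impossibility results hold on unit disk graphs.

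## I. Introduction

In a double spectrum auction, buyers who do not interfere with each other can use the same channel and split its cost. Chen, Ni, Zhong, Zhang and Cui [1] brought differential privacy to this setting. Their mechanism, DDSM, groups the buyers without looking at bids, draws clearing prices with the exponential mechanism, and splits the buying price equally within each group.

The welfare guarantee of DDSM is relative to the best pair of clearing prices, and that benchmark can be far from optimal. Suppose that each group has two buyers, bidding 1 and 3, and that every seller asks 3. Each group could create one unit of welfare. Under equal shares it offers only 2, so DDSM creates none, however large the market is.

Unequal shares repair this example, and other changes might help further. The auctioneer could group buyers according to their bids, charge individual prices, or use the profit on one channel to subsidize another. In this paper we determine how much all such changes can achieve together. Bids lie in $[1..H]$, quotations lie in $[1..Q]$, and conflict-free sets have at most $n$ buyers. Auctions are individually rational and budget balanced in expectation. Ratios ignore additive losses that are independent of the market size. Our contributions are as follows.

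- **Exact truthfulness.** Suppose that one channel creates surplus at most $S$, with $H\ge S$ and $Q\ge(n-1)S$. The optimal ratio of auctions that are truthful in expectation is exactly
$$\rho(n,S)=\min_{0\le a<n}\ \frac{n(a-1)}{(n-a)\left[\binom{S+a-1}{S}-1\right]},$$
where the value at $a=1$ is taken by continuity.
- **Approximate truthfulness.** Suppose that $Q\ge H$ and a lie may gain $\gamma\le H$. The optimal ratio is $\Theta_n(\ln(eR)/R^{n-1})$, where $R=\min\{H,(H/\gamma)^{1/n}\}$.
- **Private prices.** Suppose that $Q\ge H$ and winners pay $\varepsilon$-differentially private prices, with $\varepsilon\le1$. The optimal ratio is $\Theta_n(H^{1-n})$. This order is attained by an $\varepsilon Q$-truthful auction that never runs a deficit.

DDSM derives its approximate truthfulness from price privacy. Our results show that this derivation is costly. A slack of $\varepsilon H$ alone permits a ratio bounded away from zero as $H$ grows. Private prices force a ratio smaller, by a factor of order $\ln H$, than that of an exactly truthful auction.

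Section II discusses earlier work, and Section III gives the model. Section IV constructs the hard market, and Section V gives the matching mechanism. Section VI treats private prices. Section VII evaluates the bounds numerically, and Section VIII concludes.

## II. Related Work

**Spectrum auctions and privacy.** TRUST [2] introduced the bid-independent groups and minimum-bid pricing that DDSM uses. The exponential mechanism and its use for approximate truthfulness are due to McSherry and Talwar [3]. Nissim et al. [4] obtained exact truthfulness by adding strict incentives to a private mechanism, and our thinning step is in that spirit. Diana et al. [5] proved near-optimal bounds on the volume of private call auctions, where each item has one buyer.

**Limits of budget-balanced trade.** We rely on ideas from two lines of work.

*Bilateral trade.* With strong budget balance, dominant-strategy mechanisms are essentially posted prices [6], and they guarantee no constant fraction of welfare for correlated values [7]. Babaioff et al. [8] separate weak from strong budget balance by an unbounded factor, using trade probabilities built level by level. The work closest in technique is that of Zhang [9]. He maximizes the worst-case profit from two traders with known mean values by drawing a random spread, and certifies optimality with a distribution whose virtual values vanish. Our hard distribution is a discrete, $n$-member version of that idea with a multiplier on the budget, and our tax is a random spread. Budget multipliers also give sharp ratios for Bayesian matching markets [10]. Our handling of sellers follows the trade-reduction approach of [11], [12].

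*Trade with groups.* Mailath and Postlewaite [13] showed that voluntary financing of a public project can fail as the group grows. Bahrani et al. [14] prove harmonic welfare bounds for groups bidding for an item. Xu et al. [15] study trade between two large groups with independent values.

To our knowledge, none of the three optimal ratios above was known.

## III. Technical Preliminaries

### A. Problem Model

There are $M$ sellers, each with one channel, and $N$ buyers, each wanting any one channel. The conflict graph on the buyers is public and has independence number at most $n$, where $n\ge2$. A profile $D$ consists of integer bids $b_i\in[1..H]$ and integer quotations $q_j\in[1..Q]$. Utilities are quasilinear. We put $T=nH$.

An allocation chooses winning sellers and assigns to them disjoint, possibly empty, independent sets of buyers. As in [1], its welfare $W$ is the sum of the winning bids minus the sum of the winning quotations. Let $\mathrm{OPT}(D)$ be the maximum over all allocations. Let $S(D)$ be the largest welfare obtainable from one channel, so $S(D)\le T$.

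### B. Related Solution Concepts

**Definition 1 (Economic properties).** An auction is *$\gamma$-truthful* if no bidder can gain more than $\gamma$ in expectation by lying, whatever the others report. It is *truthful* if $\gamma=0$. It is *individually rational* (IR) if truthful bidders have nonnegative expected utility. It is *budget balanced* (BB) if the auctioneer's expected profit is nonnegative. Each condition must hold at every profile, with expectations over the auction's coins.

**Definition 2 (Price privacy).** An auction is *$\varepsilon$-price-private* if it outputs a price for every buyer, and changing one report changes the probability of any set of price vectors by a factor of at most $e^\varepsilon$. A winning buyer pays its price, which is at most its bid. A winning seller receives at least its quotation. Losers make and receive no payments.

This is the kind of privacy analyzed in [1]. It does not protect the list of winners.

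**Definition 3 (Welfare ratio).** An auction has *ratio* $x$ on a class of instances if $\mathbb E W\ge x\cdot\mathrm{OPT}-C$ throughout the class, with $C$ independent of $M$, $N$, the graph and the profile. The *optimal ratio* is the supremum of $x$ over the permitted auctions.

**Lemma 1 (Exponential mechanism [3]).** Let a score on a finite set $\mathcal N$ change by at most $\Delta$ when one report changes. Sampling with probability proportional to $\exp(\beta\cdot\text{score}/2\Delta)$ is $\beta$-differentially private. The expected score is at least the maximum minus $(2\Delta/\beta)\ln|\mathcal N|$.

An allocation rule is *monotone* if each winning probability $x_i$ is nondecreasing in a buyer's own bid and nonincreasing in a seller's own quotation. The *rent* of a buyer is $U_i=\sum_{b<b_i}x_i(b,D_{-i})$, and that of a seller is $U_j=\sum_{q>q_j}x_j(q,D_{-j})$. The next lemma is a form of Myerson's payment rule [16].

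**Lemma 2.** For a monotone rule, charge a winning buyer $b_i-(U_i-\gamma)_+/x_i$ and pay a winning seller $q_j+(U_j-\gamma)_+/x_j$. The auction is $\gamma$-truthful and IR in every outcome. Its expected profit is $\mathbb EW-\sum_i(U_i-\gamma)_+$, summed over all bidders.

*Proof.* Monotonicity gives $U_i(b')+(b-b')x_i(b')\le U_i(b)$. So a buyer of value $b$ gets at most $U_i(b)$ from any report $b'$, and at least $U_i(b)-\gamma$ from the truth. Sellers are symmetric. The other claims are immediate. ∎

### C. A Recurrence

For $a\in[0,n]$ and an integer $f\ge0$, define $G=G_{a,f}$ on the nonnegative integers by $G(s)=0$ for $s\le f$ and
$$sG(s)-a\sum_{s'<s}G(s')=s-f\qquad(s>f).\tag{1}$$
Write $G_a=G_{a,0}$ and $B(s)=1+(a-1)G(s)$.

**Lemma 3.**

1. For $s\ge f$, we have $B(s)=\prod_{j=f+1}^s(1+\frac{a-1}{j})\ge0$. Also $G(f+1)=1/(f+1)$, and $G$ is nondecreasing in $s$ and in $a$.
2. If $a\ge3/2$, then $G_a(s)\le2ns^{a-1}$, and $G_{a,f}(s)\le2(s/f)^{a-1}$ for $1\le f\le s$.
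3. If $a\ge1$ and $s\ge1$, then $G_a(s)\ge s^{a-1}/n!$.
4. We have $\rho(n,S)=\min_{0\le a<n}\frac{n}{(n-a)G_a(S)}\le1$. For fixed $n$ and $S\to\infty$, we have $\rho(n,S)\sim e(n-1)\,n!\ln S/S^{n-1}$.

*Proof.* Subtracting consecutive cases of (1) gives $s(G(s)-G(s-1))=B(s-1)$. This yields the product and monotonicity in $s$. Monotonicity in $a$ follows from (1) by induction.

For part 2, use $G\le2B$ and $1+y\le e^y$. When $f=0$, first separate the factor with $j=1$, which equals $a$.

For part 3, Bernoulli's inequality gives
$$B(s)\ge\binom{s+n-1}{s}^{(a-1)/(n-1)}\ge\frac{s^{a-1}}{(n-1)!}.$$
Also $B(s)\le nG_a(s)$, since $G_a(s)\ge1$.

The formula in part 4 follows from part 1, and $a=0$ gives the value 1. Uniformly for $a\in[3/2,n]$, we have $G_a(S)\sim S^{a-1}/((a-1)\Gamma(a))$. So $a=n-1/\ln S$ attains the stated asymptotic value. Conversely, fix a small $\xi>0$. Any $a\le n-\xi$ gives at least $1/G_{n-\xi}(S)$, which is of larger order. For $a>n-\xi$, use $S^{n-a}/(n-a)\ge e\ln S$, and then let $\xi\to0$. ∎

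## IV. Our Example: The Ring Market

### A. Design Rationale

The example has to defeat both regrouping and cross-subsidies. Against regrouping, we arrange the buyers so that each belongs to exactly one profitable group. Against cross-subsidies, we choose the frequencies of the bids so that serving a group of low surplus raises the rents of groups of high surplus by a prescribed amount.

### B. Design Detail

Fix integers $L\ge2$ and $h,m\ge1$, with $hm\le H$ and $(n-1)hm\le Q$.

**(1) Locations.** Place $nL$ buyers at equal spacing on a circle. Choose its radius so that two buyers conflict exactly when they are fewer than $L$ steps apart. This is a unit disk graph. Consecutive members of an independent set are at least $L$ steps apart. Hence the independence number is $n$, and the only independent sets of size $n$ are the $L$ regular $n$-gons, which we call *teams*.

**(2) Values.** There are $L$ sellers, each quoting $c=(n-1)hm$. A team has a *type* $d\in\mathbb Z_{\ge0}^n$ with $s(d):=m-\sum_i d_i\ge1$. Its $i$th member bids $h(m-d_i)$.

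A team therefore creates surplus $h\,s(d)$. Any other independent set bids at most $c$ in total. So $\mathrm{OPT}\ge L$ is the sum of the team surpluses, and $S(D)\le hm$.

**(3) Frequencies.** Fix $a\in[0,n)$, and let $e_i$ be the $i$th unit vector. Put $\omega(0)=1/m$, and for the other types define
$$s(d)\,\omega(d)=\frac an\sum_{i=1}^n\sum_{k=1}^{d_i}\omega(d-ke_i).\tag{2}$$
The teams draw their types independently, with probabilities $\omega(d)/Z$, where $Z=\sum_d\omega(d)$.

### C. Analysis

**Theorem 1.** For every $\gamma$-truthful, IR and BB auction, some profile of the ring market satisfies
$$\mathbb EW\le\frac n{n-a}\left(\frac1{G_a(m)}+\frac{a\gamma}h\right)\mathrm{OPT}.$$

*Proof.* Let $\bar\omega_s$ be the total weight of the types with $s(d)=s$. In (2), each type contributes to exactly $n$ types on each lower level. Thus $s\bar\omega_s-a\sum_{s'>s}\bar\omega_{s'}$ equals 1 for $s=m$ and 0 for $s<m$. Multiplying by $G_a(s)$, summing over $s$, and applying (1), we get
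$$\sum_d s(d)\omega(d)=G_a(m).\tag{3}$$
In particular, $\mathbb E\,\mathrm{OPT}=LhG_a(m)/Z$.

Give one uniformly chosen team the type $d$, and draw the other types at random. Let $y(d)$ be the probability that this whole team shares a channel. Let $u_i(d)$ be the expected utility of its $i$th member. That member can lower its bid by $h$, so whenever $s(d)\ge2$,
$$u_i(d)\ge u_i(d+e_i)+h\,y(d+e_i)-\gamma.$$
Iterating and using IR gives
$$u_i(d)\ge h\sum_{k=1}^{s(d)-1}y(d+ke_i)-\gamma s(d).\tag{4}$$

Put $X=h\sum_d s(d)\omega(d)y(d)$. Only whole teams create positive welfare, so the expected welfare is at most $LX/Z$. Welfare equals total utility plus profit, and the sellers' utilities and the profit are nonnegative in expectation. Hence $X\ge\sum_d\omega(d)\sum_i u_i(d)$.

Multiply this by $a/n$, substitute (4), and apply (2) and (3):
$$\frac anX\ \ge\ h\sum_{d\ne0}s(d)\omega(d)y(d)-a\gamma G_a(m)\ \ge\ X-h-a\gamma G_a(m).$$
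So $X\le\frac n{n-a}(h+a\gamma G_a(m))$. The claimed inequality therefore holds on average, and hence at some profile. ∎

Since $\mathrm{OPT}\ge L$ and $L$ is arbitrary, the theorem bounds the ratio of Definition 3.

## V. Our Mechanism: Randomly Taxed Allocation

### A. Design Rationale

We maximize welfare after imposing a tax on each traded channel. A high tax earns a profit but blocks many trades. A low tax creates welfare but may run a deficit. We show that some lottery over taxes balances the budget and matches Theorem 1.

The right lottery depends on the bids, so choosing it creates an incentive to lie. We choose it with the exponential mechanism, and then remove that incentive by dropping winners with a small probability.

### B. Design Detail

Fix $\gamma\in[0,T]$ and an accuracy $\eta\in(0,1)$. Set
$$\chi=\frac1{2G_n(T)},\qquad\xi=\frac{\eta\chi}4,\qquad\kappa=\frac{\xi^2}2,\qquad\beta=\frac{\xi}{T(H+Q)}.$$

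**(1) Taxed Allocation.** Sort the quotations as $c_1\le\dots\le c_M$, breaking ties by index, and put $c_{M+1}=Q$. For $0\le k\le M$, let $V(k)$ be the largest total bid of $k$ disjoint independent sets. For $\tau\ge0$, define
$$F(k)=V(k)-\sum_{j=2}^{k+1}c_j,\qquad\Phi(\tau)=\max_k\{F(k)-\tau k\},\qquad\Phi_0=\Phi(0).$$
Then $\mathrm{OPT}-Q\le\Phi_0\le\mathrm{OPT}$. One report changes $\Phi(\tau)$ by at most $H+Q$.

Rule $A_\tau$ takes the smallest maximizer $K$ of $F(k)-\tau k$. It takes the first collection attaining $V(K)$ in a fixed order, and assigns it to the $K$ cheapest sellers.

Let $\sigma_1,\sigma_2,\dots$ be the positive increments of the least concave majorant of $F$. Each is at most $\max_{k\ge1}F(k)/k\le S(D)$, and
$$\Phi(\tau)=\sum_j(\sigma_j-\tau)_+,\qquad K=\#\{j:\sigma_j>\tau\},\qquad F(K)=\sum_{\sigma_j>\tau}\sigma_j.$$

**(2) Menu Formation.** The menu contains the following rules. Each has a welfare score $w$ and a rent score $r$.

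- The *null rule* makes no trade and has $w=r=0$.
- For $t\in[1..T]$, *tax rule* $t$ draws $\tau$ uniformly from $[t-1,\,t-1+\frac\kappa{2T})$ and runs $A_\tau$. Its scores are $w=\mathbb E\sum_{\sigma_j>\tau}\sigma_j$ and $r=n\,\mathbb E\sum_{\sigma_j>\tau}(\sigma_j-t)$.
- For $f\in[1..T]$, *fee rule* $f$ runs $A_0$ with probability $\alpha_f=\min\{1,\gamma/f\}$, and otherwise makes no trade. Its scores are $w=\alpha_f\Phi_0$ and $r=\alpha_fn\Phi(f)$.

Put $p=w-r$. Extend $w$, $r$ and $p$ linearly to *lotteries*, that is, distributions over the menu.

**(3) Lottery Selection.** Define $\mathrm{score}(\mu)=w(\mu)-(-p(\mu))_+/\xi$.

For a tax rule, $\mathbb EK=-\mathbb E\Phi'(\tau)$, $w=\mathbb E[\Phi(\tau)-\tau\Phi'(\tau)]$ and $r=n(w-t\,\mathbb EK)$. Integration by parts expresses these through values and integrals of $\Phi$. Hence all scores have sensitivity at most some $\Delta$ that is independent of the market size.

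Let $\mathcal N$ be a finite set of lotteries within $\ell_1$-distance $\xi^2/(2n)$ of every lottery. Put $C_0=2\Delta\ln|\mathcal N|/(\beta\xi)$.

If $\Phi_0<C_0$, make no trade. Otherwise, with probability $\eta$, use the fixed lottery $\mu^\circ$ defined after Lemma 5. With the remaining probability, select a lottery from $\mathcal N$ by Lemma 1 with parameter $\beta$. Draw a rule from the lottery and run it to get tentative winners.

**(4) Thinning and Payment.** Draw $u$ uniformly from $[0,1]$. Keep a tentative seller if $u\le e^{-\beta q_j}$. Keep a tentative buyer if $u\le e^{-\beta(Q+H-b_i)}$. Whenever a buyer is kept, so is its seller. Apply the payments of Lemma 2 to the overall allocation rule.

### C. Analysis

We first show that the scores are valid guarantees.

**Lemma 4.** Every menu rule is monotone and uses at most $\Phi_0$ channels. It satisfies $0\le w\le\Phi_0$, $0\le r\le n\Phi_0$, $\mathbb EW\ge w$, and $\mathbb EW-\sum_i(U_i-\gamma)_+\ge p$.

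*Proof.* Consider $A_\tau$, and put $t=\lfloor\tau\rfloor+1$. Let $v_1,\dots,v_K$ be the total bids of its groups. Deleting a group must strictly lower the objective, so integrality gives
$$v_\ell-c_{K+1}\ge t.\tag{5}$$
Thus $K\le tK\le F(K)\le\Phi_0$, which gives the bounds on the number of channels and on the scores. Also $W=F(K)+c_{K+1}-c_1\ge F(K)$.

*Buyers.* Changing $b_i$ shifts the objective equally for all collections containing $i$, and leaves the others unchanged. So the rule is monotone, and it chooses the same collection at every winning bid of $i$. Applying (5) at the lowest winning bid shows that each member of group $\ell$ has rent at most $v_\ell-c_{K+1}-t$.

*Sellers.* Raising a quotation weakly raises every $c_j$. So $K$ cannot increase, and the seller's rank cannot improve. This gives monotonicity. A winner who raises its quotation above $c_{K+1}$ ranks behind $K$ others and loses. Its rent is therefore at most $c_{K+1}-q_j$.

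The cheapest seller's rent is at most $W-F(K)$. For $\ell<K$, attach the seller of rank $\ell+1$ to group $\ell$. The rents attached to group $\ell$ total at most
$$(c_{K+1}-c_{\ell+1})+n(v_\ell-c_{K+1}-t)\le n(v_\ell-c_{\ell+1}-t).$$
Summing gives $W-\sum_iU_i\ge F(K)-n(F(K)-tK)$. This proves the claims for tax rules.

For a fee rule, take $\tau=0$ and replace each rent by $(U_i-f)_+$. The function $(\cdot-f)_+$ is superadditive on nonnegative numbers. So group $\ell$ now accounts for at most $n(v_\ell-c_{\ell+1}-f)_+$. If $k$ of these terms are positive, their sum is at most $n(F(k)-fk)\le n\Phi(f)$. Finally, $(\alpha_fU_i-\gamma)_+\le\alpha_f(U_i-f)_+$. ∎

The next lemma is dual to Theorem 1 and uses the same recurrence.

**Lemma 5.** Let $a\in[0,n]$, and let $0\le f<S\le T$ be integers. There is a fixed lottery such that, whenever $S(D)\le S$,
$$w-\frac an\,r\ \ge\ \frac{\Phi(f)}{G_{a,f}(S)}-\kappa\Phi_0.$$

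*Proof.* Write $G=G_{a,f}$ and $g=1/G(S)$, so $g\le f+1\le T$. For $t\le S$, give tax rule $t$ probability $\mu_t=g(G(t)-G(t-1))$. For $f\le s\le S$, put
$$\Lambda_s(\sigma)=\sum_{t\le s}\mu_t\bigl(\sigma-a(\sigma-t)\bigr).$$
This function is affine in $\sigma$, with slope $g(1-B(s))$. By (1), its value at $s$ is $g(s-f)$. Therefore
$$\Lambda_s(\sigma)=g(\sigma-f)+g(s-\sigma)B(s).\tag{6}$$

The quantity $w-(a/n)r$ is a sum of contributions from the increments $\sigma_j$. An increment $\sigma\le f$ contributes zero.

An increment $\sigma\in(s-1,s]$ with $s>f$ contributes a convex combination of $\Lambda_s(\sigma)$ and $\Lambda_{s-1}(\sigma)$. The latter has positive weight only when $\sigma-(s-1)<\kappa/(2T)$. We have $B\ge0$ and $gB(s-1)\le g+n-1\le2T$. So by (6) the contribution is at least $g(\sigma-f)-\kappa$.

There are at most $\Phi_0$ increments, by Lemma 4. Summing proves the claim. ∎

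Let $\mu^\circ$ be this lottery for $a=n$, $f=0$ and $S=T$. At every profile,
$$p(\mu^\circ)\ge(2\chi-\kappa)\Phi_0\ge\chi\Phi_0.$$
To state the guarantee, put
$$\delta=\max\{\gamma/T,\,T^{-n}\},\qquad\rho_\gamma=\frac{\delta^{1-1/n}\ln(e/\delta)}{8n(n+1)},\qquad\rho^*=\max\{\rho(n,S),\rho_\gamma\}.$$
Note that $0<\rho^*\le1$.

**Lemma 6.** If $S(D)\le S$ and $1\le S\le T$, then some lottery has $w\ge(\rho^*-\kappa)\Phi_0$ and $p\ge-\kappa\Phi_0$.

*Proof.* Apply the minimax theorem to the two linear functions $w-\rho^*\Phi_0$ and $p$. It then suffices to find, for each $\theta\in[0,1]$, a lottery with
$$w-\theta r\ge\bigl((1-\theta)\rho^*-\kappa\bigr)\Phi_0.$$
The null rule handles $\theta=1$. Otherwise put $a=n\theta$. If $\rho^*=\rho(n,S)$, use Lemma 5 with $f=0$ and Lemma 3(4).

Now let $\rho^*=\rho_\gamma$, and suppose first that $a\ge3/2$. Put $\lambda=\delta^{1-1/a}$. We claim that some lottery has
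$$w-\theta r\ge\Bigl(\frac\lambda{2n+2}-\kappa\Bigr)\Phi_0.\tag{7}$$
We use Lemma 5 with $T$ in place of $S$, in two cases.

- *Case $T\delta^{1/a}<1$.* Lemma 3(2) gives $G_a(T)\le2n/\lambda$, so $f=0$ suffices.
- *Case $T\delta^{1/a}\ge1$.* Here $\delta>T^{-n}$, so $\delta=\gamma/T$. Take $f=\lceil T\delta^{1/a}\rceil\le T$, so that $\alpha_f\ge\lambda/2$. Fee rule $f$, diluted with the null rule, gives $w-\theta r=\frac\lambda2(\Phi_0-a\Phi(f))$. Lemmas 5 and 3(2) give a second lottery with $w-\theta r\ge\frac\lambda2\Phi(f)-\kappa\Phi_0$. If $f=T$, then $\Phi(f)=0$ and the null rule serves as this second lottery. Mixing the two with weights $\frac1{n+1}$ and $\frac n{n+1}$ gives (7).

Next,
$$\lambda=\delta^{1-1/n}\exp\Bigl(\frac{(1-\theta)\ln(1/\delta)}a\Bigr)\ge\frac{(1-\theta)\,\delta^{1-1/n}\ln(e/\delta)}n.$$
So $\lambda/(2n+2)\ge4(1-\theta)\rho_\gamma$, as required.

If $a<3/2$, use the lottery found for $a=3/2$. It suffices because $r\ge0$ and $4(1-\frac3{2n})\ge1$. ∎

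**Theorem 2.** The mechanism is $\gamma$-truthful, IR in every outcome, and BB. For every $S\in[1..T]$ and every profile with $S(D)\le S$,
$$\mathbb EW\ge(\rho^*-2\eta)\,\mathrm{OPT}-C_0-Q.$$

*Proof.* Let $\nu_z(D)$ be the probability that Step (3) draws rule $z$ when the cutoff $C_0$ is ignored. By Lemma 1, one report changes $\nu_z$ by a factor of at most $e^\beta$.

*(1) Truthfulness.* Buyer $i$ wins with probability
$$\mathbf 1[\Phi_0\ge C_0]\cdot e^{-\beta(Q+H-b_i)}\cdot\sum_z\nu_z(D)\,x_i^z(D).$$
Raise $b_i$ by one. The first factor does not decrease, and the second is multiplied by $e^\beta$. The third retains at least an $e^{-\beta}$ fraction of its value. The same argument applies to a seller lowering its quotation. So the overall rule is monotone, and Lemma 2 applies.

If $\Phi_0<C_0$, there are no trades or payments, and $\mathrm{OPT}<C_0+Q$. Assume from now on that $\Phi_0\ge C_0$.

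*(2) The selected lottery.* The lottery of Lemma 6 has score at least $(\rho^*-\xi)\Phi_0$. Passing to $\mathcal N$ loses at most $\xi\Phi_0$, and Lemma 1 loses at most another $\xi\Phi_0$. Hence the selected lottery satisfies
$$\mathbb Ew\ge\mathbb E\,\mathrm{score}\ge(\rho^*-3\xi)\Phi_0,\qquad\mathbb E(-p)_+=\xi\,\mathbb E(w-\mathrm{score})\le2\xi\Phi_0.$$
The second bound holds at every profile, since we may take $S=T$.

*(3) Welfare.* The tentative bids total at most $T\Phi_0$. Each buyer is dropped with probability at most $\beta(H+Q)$. So thinning loses at most $\xi\Phi_0$ in expectation, and
$$\mathbb EW\ge(\rho^*-4\xi-\eta)\Phi_0\ge(\rho^*-2\eta)\Phi_0.$$
Together with $\mathrm{OPT}-Q\le\Phi_0\le\mathrm{OPT}$, this gives the stated bound.

*(4) Budget balance.* Every retention probability is at most $e^{-\beta}$. So at any profile $D'$ differing from $D$ only in the report of $i$, that bidder wins with probability at most $\sum_z\nu_z(D)x_i^z(D')$. Thus $U_i\le\sum_z\nu_z(D)U_i^z$. By Lemma 4 and the convexity of $(\cdot-\gamma)_+$, the expected profit is at least
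$$\sum_z\nu_z(D)p(z)-\xi\Phi_0\ \ge\ (\eta\chi-2\xi-\xi)\Phi_0\ \ge\ 0.\qquad∎$$

We can now match the two sides.

**Theorem 3.** Let $S\ge1$, $H\ge S$ and $Q\ge(n-1)S$. On instances with $S(D)\le S$, the optimal ratio of truthful, IR and BB auctions is exactly $\rho(n,S)$.

*Proof.* Apply Theorem 1 with $\gamma=0$, $h=1$, $m=S$ and the minimizing $a$. Apply Theorem 2 with $\gamma=0$ and $\eta\to0$. ∎

**Theorem 4.** Let $Q\ge H$ and $0\le\gamma\le H$. Put $R=\min\{H,(H/\gamma)^{1/n}\}$, with $R=H$ when $\gamma=0$. The optimal ratio of $\gamma$-truthful, IR and BB auctions is $\Theta_n(\ln(eR)/R^{n-1})$.

*Proof.* Since $R\le\delta^{-1/n}\le nR$, the quantity $\rho_\gamma$ has this order. Theorem 2 attains it.

The converse is trivial if $R<n$. Otherwise, apply Theorem 1 with
$$m=\lfloor R/n\rfloor,\qquad h=\lfloor H/(nm)\rfloor,\qquad a=n-1/\ln(em).$$
Then $nhm\le H$, so the ring market is admissible. Also $\gamma/h\le2nm/R^n\le2m^{1-n}$, and Lemma 3(3) gives $G_a(m)\ge m^{n-1}/(e\,n!)$. The ratio is therefore at most $n(e\,n!+2n)\ln(em)/m^{n-1}$, where $R/(2n)\le m\le R$. ∎

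## VI. Extension to Private Prices

The payments of Section V can reveal the bids of a buyer's partners. We now determine the optimal order of the ratio when prices must be private.

### A. Limit of Private Prices

The proof is a packing argument in the style of [17], with the budget added to the objective.

**Theorem 5.** Let $1\le m\le H$ and $(n-1)m\le Q$. Every $\varepsilon$-price-private BB auction, truthful or not, has ratio at most
$$ne^{n\varepsilon}\Big/\binom{m+n-2}{n-1}.$$

*Proof.* Use the ring with $h=1$. Draw the team types independently and uniformly from the $Z=\binom{m+n-2}{n-1}$ types with $s(d)=1$. Then $\mathrm{OPT}=L$.

By BB, it suffices to bound the expected sum of welfare and profit. A channel that does not serve a whole team contributes at most zero to this sum. A team served at total price $c+1-j$, where $j\ge0$, contributes at most $2-j$.

For a vector $\pi$ of prices for one team, define $j$ by $\sum_i\pi_i=c+1-j$. Put $\psi(\pi,d)=(2-j)_+$ if every member of type $d$ can afford its price, and put $\psi(\pi,d)=0$ otherwise. Bids are integers summing to $c+1$. So at most one type can afford $\pi$ when $j<1$, and at most $n$ types can when $1\le j<2$. Hence $\sum_d\psi(\pi,d)\le n$.

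Fix the other teams and a reference type $d^0$. Changing the type of one team changes at most $n$ bids. Therefore
$$\frac1Z\sum_d\mathbb E_{\pi\mid d}\,\psi(\pi,d)\le\frac{e^{n\varepsilon}}Z\,\mathbb E_{\pi\mid d^0}\sum_d\psi(\pi,d)\le\frac{ne^{n\varepsilon}}Z.$$
Sum over the teams, and let $L$ grow. ∎

### B. A Matching Mechanism

As in the improved DDSM, we use the number of trades as the score. The main change is that cost shares are unequal.

**(1) Role Assignment.** Give each buyer an independent uniform role in $[1..n]$.

**(2) Tariff Selection.** A tariff is a vector $z=(p_s,\pi_1,\dots,\pi_n)\in[1..Q]\times[0..H]^n$. Sellers are offered $p_s$, and buyers of role $k$ are offered $\pi_k$. A bidder *accepts* if trading at its offer gives nonnegative reported utility.

An independent set of accepting buyers is *viable* if its prices total at least $p_s+1$. Let $K(z)$ be the smaller of the number of accepting sellers and the maximum number of disjoint viable sets. This score has sensitivity 1. Select $z$ by Lemma 1 with parameter $\varepsilon$.

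**(3) Outcome Release.** Match $K(z)$ disjoint viable sets to accepting sellers at the offered prices. Use a fixed rule that depends on the reports only through who accepts.

**Theorem 6.** Let $Q\ge H$. This auction is $\varepsilon$-price-private and $\varepsilon Q$-truthful. It is IR and runs no deficit in any outcome, and
$$\mathbb EW\ge\frac{\mathrm{OPT}}{4n^{n+1}(H+1)^{n-1}}-\frac2\varepsilon\ln\bigl(Q(H+1)^n\bigr).$$
Consequently, for $0<\varepsilon\le1$, the optimal ratio of $\varepsilon$-price-private BB auctions is $\Theta_n(H^{1-n})$, whether or not $\varepsilon Q$-truthfulness is required.

*Proof.* Privacy, IR and the absence of deficits hold by construction, and $W\ge K(z)$. For fixed roles and tariff, truthful reporting is optimal and gives utility in $[0,Q]$. By privacy, a lie gains at most $(1-e^{-\varepsilon})Q\le\varepsilon Q$.

For welfare, assume $\mathrm{OPT}>0$. Take an optimal allocation in which each channel $\ell$ has surplus $s_\ell\ge1$, and order its channels by increasing quotation. Put $j=\lceil\mathrm{OPT}/(2T)\rceil$, and let $p_s$ be the quotation of channel $j$. At least $j$ sellers accept $p_s$, and
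$$\sum_{\ell\ge j}s_\ell\ge\mathrm{OPT}-(j-1)T\ge\mathrm{OPT}/2.$$

Call the group on a channel $\ell\ge j$ *good* if its members have distinct roles and role 1 belongs to a highest bidder. This has probability at least $n^{-n}$. Consider the $(H+1)^{n-1}$ tariffs with this $p_s$, arbitrary $\pi_1,\dots,\pi_{n-1}$, and
$$\pi_n=\min\Bigl\{H,\ \Bigl(p_s+1-\sum_{k<n}\pi_k\Bigr)_+\Bigr\}.$$

In a good group, let $\bar b_k$ be the bid in role $k$, or zero if that role is absent. Then $\sum_k\bar b_k\ge p_s+s_\ell$ and $\bar b_1\ge s_\ell/n$. Take $\pi_k=\bar b_k$ for $1<k<n$, and take $\pi_1=\bar b_1-i$ with $0\le i\le\min\{s_\ell-1,\bar b_1\}$. Then $\pi_n\le\bar b_n$ and the prices total at least $p_s+1$. Absent roles have price zero, so the group is viable. Thus at least $s_\ell/n$ of these tariffs make it viable.

By averaging, some tariff has at least
$$Y=\frac1{n(H+1)^{n-1}}\sum_{\text{good }\ell}s_\ell$$
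disjoint viable sets. Since $Y\le\mathrm{OPT}/T\le2j$, we get $\max_zK(z)\ge\min\{j,Y\}\ge Y/2$. Taking expectations over the roles and applying Lemma 1 gives the welfare bound.

For the last claim, apply Theorem 5 with $m=\lfloor H/(n-1)\rfloor$. If $H<n-1$, the trivial bound 1 suffices. ∎

## VII. Numerical Evaluation

The experiments in [1] use a square of side 2000 m, a conflict distance of 500 m, bids up to 50 and quotations up to 100. They report welfare ratios of about 0.9 on random instances.

The ring with $n=11$, $m=10$ and $h=1$ fits these settings. Its bids are at most 10 and its quotations equal 100. Its diameter can be taken just above $500/\sin(\pi/11)\approx1775$ m. Since $\binom{19}{10}=92378$, we obtain the following bounds.

- By Theorem 1 with $a=10$, every truthful, IR and BB auction obtains at most $99/92377<0.11\%$ of the optimum on some profile.
- By Theorem 5, every $0.5$-price-private BB auction obtains at most $11e^{5.5}/92378<3\%$ of the optimum on some profile.

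Both bounds hold for arbitrarily large rings.

## VIII. Conclusions

We have determined the optimal large-market welfare ratio of truthful, individually rational and budget-balanced double spectrum auctions exactly, in terms of the group size and the surplus of one channel. For approximate truthfulness, and for price privacy with $\varepsilon\le1$, we have determined it up to factors depending on $n$. Unequal cost shares raise the worst-case ratio of DDSM from zero to order $H^{1-n}$, and no auction with private prices does better in that range.

The mechanism of Section V balances its budget only in expectation and has a large additive constant. We do not claim that either mechanism runs in polynomial time. It remains open whether $\rho(n,S)$ is attainable when no outcome may run a deficit.
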